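# The Detection Boundary for Hypergraph Testing under Severe Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ke and Liang showed that one community cannot be told from several in a degree-corrected hypergraph when a quantity $\ell$ tends to zero. They proved this tight up to a logarithm when all degree parameters are comparable. We show that otherwise $\ell$ can miss the detection boundary by a power of $n$, and we identify the correct quantity $\Lambda\le C\ell$. It combines the marginals of the community tensor with weak $\ell_p$ norms of the degree parameters. Testing is impossible if $\Lambda\to0$. Under mild conditions, which allow mixed memberships and all power-law degrees, an adaptive test succeeds if $\Lambda\to\infty$, with no logarithmic loss. We also give a polynomial-time test and a lower bound for low-degree polynomials that matches it.

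## 1 Introduction

Before clustering a hypergraph, one should ask whether it has communities at all. This is the *global testing* problem. Degrees in observed hypergraphs often span several orders of magnitude, so it matters how the answer depends on them.

We use the non-uniform Degree-Corrected Mixed-Membership (DCMM) model of Jin, Ke and Liang [5]. Fix $K,M\ge2$. The $n$ nodes have i.i.d. membership vectors $\Pi=(\pi_1,\dots,\pi_n)$ in the probability simplex of $\mathbb R^K$. For each $2\le m\le M$, let $\mathcal P^{(m)}$ be a nonnegative symmetric tensor of order $m$ and dimension $K$ with unit diagonal. Write $[\mathcal P^{(m)};u_1,\dots,u_m]$ for its multilinear form, and write $\theta_e=\prod_{i\in e}\theta_i$. The hyperedge indicators $A_e$, for $e=\{i_1,\dots,i_m\}$, are independent given $\Pi$, with

$$H_0:\ \mathbb P(A_e=1)=\theta^{(m)}_e,\qquad H_1:\ \mathbb P(A_e=1\mid\Pi)=\theta^{*(m)}_e\,[\mathcal P^{(m)};\pi_{i_1},\dots,\pi_{i_m}].\tag{1.1}$$

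Here $\theta^{*(m)}$ is tied to $\theta^{(m)}$ by the degree matching of [5], recalled in Section 2.1. All parameters may vary with $n$, provided that (1.1) defines probabilities. For a constant $c_0\in(0,1)$, we assume

$$\max_{k_1,\dots,k_m}\mathcal P^{(m)}_{k_1\cdots k_m}\le 1/c_0,\qquad \min_k\mathbb E\,\pi_1(k)\ge c_0,\qquad 0\le\theta^{(m)}_i\le1-c_0.\tag{1.2}$$

The proof in [5] uses these conditions too. The constants $c,C>0$ depend only on $K,M,c_0$.

Let $\mu_2^{(m)}$ be the second singular value of the $K\times K^{m-1}$ matricization of $\mathcal P^{(m)}$, and put

$$\ell=\max_m\ (\mu_2^{(m)})^2\,\|\theta^{(m)}\|_1^{m-2}\,\|\theta^{(m)}\|^2 .$$

The main theorem of [5] says that the $\chi^2$-divergence between the hypotheses tends to zero if $\ell\to0$. Its converse there requires $\ell\gg\log^{1.1}n$, pure memberships and $\theta_{\max}\le C\theta_{\min}$, and uses an exponential-time test. Finding a fast optimal test is left open.

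For graphs, Jin, Ke and Luo [6] obtained matching bounds under severe heterogeneity, using signed quadrilaterals. For hypergraphs with equal expected degrees, there are results with sharp constants on testing [10, 12] and weak recovery [3]. Also in homogeneous models, Feldman, Perkins and Vempala [2] and Kunisky [7] showed that computational difficulty depends on the first nontrivial marginal of the signal. The papers [11, 13] allow heterogeneous degrees, but they test for goodness of fit or for a dense subhypergraph. To our knowledge, the boundary for (1.1) has remained unknown for $M\ge3$.

**Our contributions.** We replace $\ell$ by two explicit quantities that satisfy $c\Gamma\le\Lambda\le C\ell$.

- The hypotheses are indistinguishable if $\Lambda\to0$ (Theorem 3.1). This region contains that of [5], and it includes models where $\ell$ grows polynomially.
- A test that uses no model parameters succeeds if $\Lambda\to\infty$ (Theorem 3.2). It allows mixed memberships and severe heterogeneity.
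- A polynomial-time test succeeds if $\Gamma\to\infty$. No polynomial of bounded degree separates the hypotheses if $\Gamma\to0$.

## 2 Degree matching and 3-uniform hypergraphs

### 2.1 Degree matching and marginal signal strengths

Fix a layer $m$ and drop it from the notation. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis. Consider the following equations for a positive vector $\zeta$:

$$\zeta_k=[\mathcal P;\mathbf e_k,z,\dots,z]\quad(1\le k\le K),\qquad z=\mathbb E\big[\pi_1/(\zeta'\pi_1)\big].\tag{2.3}$$

**Lemma 2.1.** *A solution exists, and every solution satisfies $c\le\zeta_k\le C$.*

Fix a solution and set $\theta_i^*=\theta_i/(\zeta'\pi_i)$. This is the construction of [5], whose scaling matrix is $\operatorname{diag}(\zeta)^{-1}$. For mixed memberships, [5] assumes that a solution exists.

With entrywise products and quotients, define

$$x_i=\frac{\zeta\circ\pi_i}{\zeta'\pi_i},\qquad h=\mathbb E x_i=\zeta\circ z,\qquad f(u_1,\dots,u_m)=[\mathcal P;u_1/\zeta,\dots,u_m/\zeta].$$

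The $x_i$ lie in the simplex, and $0\le f\le C$ there. Under $H_1$ we have $\mathbb P(A_e=1\mid\Pi)=\theta_ef(x_e)$, where $x_e=(x_i)_{i\in e}$. Define the marginals and their strengths by

$$g_r(u_1,\dots,u_r)=f(u_1,\dots,u_r,h,\dots,h),\qquad \sigma_r=\max|g_r-1|.$$

Maxima of such functions are taken over the simplex, and are attained at basis vectors. By (2.3), $g_0=g_1=1$. Hence $0=\sigma_0=\sigma_1\le\sigma_2\le\dots\le\sigma_m\le C$. Finally, let

$$\Delta_r(u_1,\dots,u_r)=g_r(u_1,\dots,u_r)-g_{r-1}(u_2,\dots,u_r).$$

**Lemma 2.2.** *We have $\sigma_r/r\le\max|\Delta_r|\le2\sigma_r$ and $c\mu_2\le\sigma_m\le C\mu_2$.*

### 2.2 Region of Impossibility for 3-uniform hypergraphs

Let $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$ be the sorted degree parameters. For a 3-uniform hypergraph, our results locate the boundary through

$$\Lambda=\max\Big\{\sigma_2^2\,\|\theta\|_1\|\theta\|^2,\ \ \sigma_3^2\max_kk^2\theta_{(k)}^3\Big\}.$$

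The second term has a simple interpretation. The $k$ heaviest nodes span on the order of $(k\theta_{(k)})^3$ hyperedges or more. Each carries information of order $\sigma_3^2$, and guessing the labels of these nodes costs order $k$.

**Example 1** *(parity signal with power-law degrees).* Take two equally likely pure communities with signs $s_k=\pm1$. Let $f=1+\rho s_{k_1}s_{k_2}s_{k_3}$ with $0<\rho\le1/2$. This arises from (2.3) with $\zeta_k=(1+\rho s_k)^{-1/3}$. Then $\sigma_2=0$ and $\sigma_3=\rho\asymp\mu_2$. For $\theta_i=i^{-\gamma}/2$, the orders of magnitude are as follows, where $\Gamma=\rho^2\|\theta\|^3$.

| | $\ell/\rho^2$ | $\Lambda/\rho^2$ | $\Gamma/\rho^2$ |
|---|---|---|---|
| $0\le\gamma<1/2$ | $n^{2-3\gamma}$ | $n^{2-3\gamma}$ | $n^{3/2-3\gamma}$ |
| $1/2<\gamma<2/3$ | $n^{1-\gamma}$ | $n^{2-3\gamma}$ | $1$ |
| $2/3\le\gamma<1$ | $n^{1-\gamma}$ | $1$ | $1$ |

For $\gamma=0.6$ and $\rho^2=n^{-1/4}$, every expected degree is at least of order $n^{0.2}$, and $\ell\asymp n^{0.15}$. Yet $\Lambda\to0$, so no test works. Thus the converse in [5] becomes false if the condition $\theta_{\max}\le C\theta_{\min}$ is dropped.

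## 3 Sharp lower bounds for non-uniform hypergraphs

Put

$$w_2(\theta)=\|\theta\|^2,\qquad w_r(\theta)=\max_k\,k^{r-1}\theta_{(k)}^r\quad(r\ge3).$$

For $r\ge3$, $w_r^{1/r}$ is the weak $\ell_{r/(r-1)}$ norm. Write $\sigma_{m,r}$ for $\sigma_r$ in layer $m$, and define

$$\Lambda=\max_{2\le r\le m\le M}\sigma_{m,r}^2\,\|\theta^{(m)}\|_1^{m-r}\,w_r(\theta^{(m)}),\qquad
\Gamma=\max_{2\le r\le m\le M}\sigma_{m,r}^2\,\|\theta^{(m)}\|_1^{m-r}\,\|\theta^{(m)}\|^r.\tag{3.4}$$

Since $k\theta_{(k)}\le\|\theta\|_1$ and $k\theta_{(k)}^2\le\|\theta\|^2$, we have $w_r\le\|\theta\|_1^{r-2}\|\theta\|^2$. For $r\ge3$ we also have $\|\theta\|^2\le w_r^{2/r}\sum_ii^{-4/3}$. With Lemma 2.2, these give $c\Gamma\le\Lambda\le C\ell$.

**Theorem 3.1** (Impossibility for non-uniform DCMM)**.** *Assume (1.2). There are $c,C>0$ such that the following hold for every $n$.*

*(a) If $\Lambda\le c$, the $\chi^2$-divergence of $H_1$ from $H_0$ is at most $C\Gamma^2$. In particular, if $\Lambda\to0$, the two error probabilities of any test sum to at least $1-o(1)$.*

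*(b) If $D^{M/2-1}\Gamma\le c$, every polynomial $\varphi$ of degree at most $D$ in the $A_e$ satisfies*
$$|\mathbb E_1\varphi-\mathbb E_0\varphi|\le C\,\Gamma\sqrt{\operatorname{Var}_0\varphi}.$$

Part (b) is a bound in the low-degree framework [8]. It is evidence of computational hardness and does not rule out all efficient algorithms.

### 3.1 Tightness of the lower bounds

Fix a level $\alpha\in(0,1)$. Our tests use the fact that the $2\times2$ minors of a rank-one array vanish. This centers the statistics exactly, without estimating $\theta$.

**Groups.** There are $n$ *rounds*, each with $9M$ *groups*. Each node independently joins at most one group, choosing any given group of round $j$ with probability $p_j=2^{-j}/(9M)$. Let $t_j=C_M4^j/\alpha$, where $C_M$ is a sufficiently large constant depending only on $M$. Within each statistic below, all groups are distinct, belong to one round, and are assigned their roles by a fixed rule.

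**Boxes and frames.** Fix $2\le r\le m\le M$. A *box* is a product of pairwise disjoint node sets. For a box $B$ with $m$ factors, $A(B)$ is the number of hyperedges with one node in each factor.

A *frame* consists of a group $R$, a box $G$ of $m-1$ groups, and a box $W$ of $m-r$ groups (omitted if $r=m$). Given a box $S\times T$ with $r$ factors that avoids the frame, where $S$ is the first factor, put

$$B_1=S\times T\times W,\quad B_2=R\times G,\quad B_3=S\times G,\quad B_4=R\times T\times W,\tag{3.5}$$

$$Z(S,T)=A(B_1)A(B_2)-A(B_3)A(B_4).$$

A further box $G_0$ of $m-1$ groups defines the *pilot degrees* $\hat d_i=A(\{i\}\times G_0)$.

**The quadrilateral test.** This test is modeled on the signed quadrilateral of [6]. In round $j$, take groups $U_1,U_2$ and boxes $T_1,T_2$ of $r-1$ groups each. Call these $2r$ groups the *cycle groups*. Take also a pilot box and four frames, which define $Z_{ab}$ for $a,b\in\{1,2\}$. This uses $9m-2r-1$ groups. Identifying nodes and tuples with singleton boxes, set

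$$Q=\sum_{\substack{i_1\in U_1,\ i_2\in U_2\\ J_1\in T_1,\ J_2\in T_2}}\ \prod_{a,b}Z_{ab}(i_a,J_b),\qquad
\hat\kappa(V)=\frac{1+\sum_{i\in V}\hat d_i(\hat d_i-1)}{\big(\sum_{i\in V}\hat d_i\big)^2},$$

where $1/0=\infty$. Let $\hat N$ be the number of hyperedges in layer $m$. The test rejects if, for some $(j,m,r)$,

$$\hat N\ge t_j^{m+1}\qquad\text{and}\qquad Q^2>t_j^{9m}\,\hat N^{12}\prod_{\text{cycle groups }V}\hat\kappa(V).\tag{3.6}$$

The rounds use disjoint nodes and $Q$ is the trace of a product of four matrices, so the test takes $O(n^{M+1})$ arithmetic operations.

**The ranked scan test.** The test in [5] scans partitions of all nodes. We scan only among the nodes of highest pilot degree. In round 1, take a group $V$, a frame and a pilot box. Let $V(k)$ be the $k$ nodes of $V$ with the largest pilot degrees, with ties broken by index.

For disjoint nonempty $S_1,\dots,S_r\subset V(k)$, form (3.5) with $S=S_1$ and $T=S_2\times\dots\times S_r$. The test rejects if, for some $m,r,k,S_1,\dots,S_r$, there are no numbers $y_1,\dots,y_4\ge0$ with

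$$y_1y_2=y_3y_4,\qquad \big|y_l-\sqrt{A(B_l)}\big|\le\tau_k:=\sqrt{(m+1)k+\log t_1}\quad(1\le l\le4).\tag{3.7}$$

Let $\psi_\alpha$ reject when either test rejects. It depends only on $M$ and $\alpha$.

For power we assume that, for each $m$ and each fixed $L$, there is $c_L>0$ such that for all large $n$,

$$\lambda_{\min}(\mathbb E\,\pi_1\pi_1')\ge c_0,\qquad \sum_{i>L}\big(\theta^{(m)}_{(i)}\big)^2\ge c_L\|\theta^{(m)}\|^2.\tag{3.8}$$

The first condition is automatic for pure memberships. The second says that no bounded set of nodes carries almost all of $\|\theta\|^2$. It holds if $\theta_{\max}=o(\|\theta\|)$, and it also holds for every power law $\theta_i\propto i^{-\gamma}$.

**Theorem 3.2** (Tightness without a logarithmic factor)**.**

*(a) For every $n$ and every null with $\theta^{(m)}\in[0,1]^n$, the test $\psi_\alpha$ rejects with probability at most $\alpha$.*

*(b) Under $H_1$, (1.2) and (3.8), if $\Gamma\to\infty$, the power of the quadrilateral test tends to one.*

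*(c) Under $H_1$, (1.2) and (3.8), if $\Lambda\to\infty$, the power of $\psi_\alpha$ tends to one.*

*(d) Suppose instead that the memberships are pure and non-random, with hyperedge probabilities $\theta_e^{(m)}[\mathcal P^{(m)};\pi_e]$. Suppose that each community has at least $c_0n$ nodes, the entries of $\mathcal P^{(m)}$ are at most $1/c_0$, and $c_0\theta^{(m)}_{\max}\le\theta^{(m)}_{\min}$. If $\ell\to\infty$, the power of $\psi_{1/n}$ tends to one.*

In (b) and (c), letting $\alpha\to0$ slowly sends both errors to zero. So under (3.8), the Region of Impossibility is $\Lambda\to0$ and the Region of Possibility is $\Lambda\to\infty$. Part (d) removes the logarithm in the setting of [5, Theorem 3.2] itself.

**Remark** *(when polynomial time suffices).* The quadrilateral test attains the boundary whenever $\Gamma\asymp\Lambda$. There are two natural cases.

- If $\sigma_{m,2}\asymp\sigma_{m,m}$ for all $m$, then $\Gamma\asymp\Lambda\asymp\ell$. This covers equally likely pure communities with constant off-diagonal entries in $\mathcal P^{(m)}$. For such models, the question of [5] has a positive answer.
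- If $\theta_i^{(m)}\propto i^{-\gamma}$ with $\gamma\ge1-1/M$, then $w_r\le\|\theta\|^r$ for all $r\le M$. There is then no computational gap for any community tensor. The same critical exponent occurs in power-law random SAT [4].

In the first two rows of Example 1, by contrast, $\Lambda/\Gamma$ is a power of $n$. By Theorem 3.1(b), polynomials of polylogarithmic degree do not reach the boundary there.

**Example 2** *(one dominant hub).* The second condition in (3.8) cannot simply be deleted. Take a 3-uniform model with $\sigma_2\asymp1$, $\theta_1=1/2$, and $\theta_i=n^{-0.9}$ for $i>1$. Then $\Lambda\ge cn^{0.1}$, but the $\chi^2$-divergence tends to zero (Section B).

## 4 Conclusion

Under (1.2) and (3.8), the detection boundary for non-uniform DCMM is governed by $\Lambda$, and the boundary for bounded-degree methods by $\Gamma$. The second singular value alone determines neither. We have not located the critical constants, nor found the boundary when a bounded number of hubs carry almost all of $\|\theta\|^2$.

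# Supplement

## A Proof of Lemmas 2.1 and 2.2

**Lemma 2.1.** Let $\delta=c_0^2K^{1-m}$. For $z\in(0,1]^K$, put $\zeta_k(z)=[\mathcal P;\mathbf e_k,z,\dots,z]$ and $F_k(z)=\mathbb E[\pi_1(k)/(\zeta(z)'\pi_1)]$. The unit diagonal and (1.2) give

$$z_k^{m-1}\le\zeta_k(z)\le K^{m-1}/c_0,\qquad \delta\le F_k(z)\le1/\zeta_k(z)\le z_k^{1-m}.$$

By Brouwer's theorem, the map $z\mapsto(\min\{1,F_k(z)\})_k$ has a fixed point in $[\delta,1]^K$. If $F_k(z)>1$ there, then $z_k=1$, which forces $F_k(z)\le1$, a contradiction. So $z=F(z)$, and (2.3) holds.

Any solution has $z_k\le1/\zeta_k\le z_k^{1-m}$, so $z_k\le1$. The display then gives $z_k\ge\delta$ and the bounds on $\zeta_k$. ∎

**Lemma 2.2.** Setting the last $r-s$ arguments of $\Delta_r$ equal to $h$ gives $\Delta_s$. Also, $g_r-1$ is a telescoping sum of values of $\Delta_1,\dots,\Delta_r$. Hence $\sigma_r\le r\max|\Delta_r|$. The bound $\max|\Delta_r|\le2\sigma_r$ is immediate.

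Let $\tilde P$ be the matricization of $f$. By Lemma 2.1, its singular values are comparable to those of the matricization of $\mathcal P$. Comparing $\tilde P$ with the all-ones matrix gives $\mu_2\le C\sigma_m$. Conversely,

$$\Delta_m(u)=f(u_1,\dots,u_m)f(h,\dots,h)-f(u_1,h,\dots,h)f(h,u_2,\dots,u_m)$$

is an average of signed $2\times2$ minors of $\tilde P$. Each minor is bounded by the product of the top two singular values. So $\sigma_m\le C\mu_2$. ∎

## B Proof of Theorem 3.1

Hyperedges with $\theta_e=0$ never occur and are ignored. Under $H_0$, the products of the variables $(A_e-\theta_e)/\sqrt{\theta_e(1-\theta_e)}$ over sets $H$ of hyperedges form an orthonormal basis. Under $H_1$, the product over $H$ has mean $\mathbb E\prod_{e\in H}\xi_e$, where

$$\xi_e=\sqrt{\theta_e/(1-\theta_e)}\,\big(f(x_e)-1\big)$$

and $\theta,f,x$ are those of the layer of $e$. Put

$$\chi^2_{D}=\sum_{1\le|H|\le D}\Big(\mathbb E\prod_{e\in H}\xi_e\Big)^2 .$$

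By Parseval's identity, $\chi^2_\infty$ is the $\chi^2$-divergence. By the Cauchy–Schwarz inequality, $|\mathbb E_1\varphi-\mathbb E_0\varphi|^2\le\chi^2_D\operatorname{Var}_0\varphi$ whenever $\deg\varphi\le D$.

Let $X=\sum_e\xi_e\xi_e'$, where $\xi'$ is an independent copy of $\xi$. Then $\mathbb EX=0$ and

$$\mathbb EX^q=\sum_{e_1,\dots,e_q}\big(\mathbb E\,\xi_{e_1}\cdots\xi_{e_q}\big)^2.$$

All terms are nonnegative. As in [1], this gives

$$\chi_D^2\le\sum_{2\le q\le D}\mathbb EX^q/q!.\tag{B.9}$$

**Reduction to scalar sums.** Fix $e_1,\dots,e_q$, of sizes $m_1,\dots,m_q$. Let $I_j$ be the set of nodes of $e_j$ that also lie in some $e_{j'}$ with $j'\ne j$, and let $r_j=|I_j|$. Averaging over the memberships of the other nodes turns $f(x_{e_j})-1$ into $g_{r_j}(x_{I_j})-1$. Therefore

$$\big(\mathbb E\,\xi_{e_1}\cdots\xi_{e_q}\big)^2\le\prod_jc_0^{-1}\,\theta_{e_j}\,\sigma^2_{m_j,r_j}.$$

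This vanishes unless every $r_j\ge2$. Write $\nu_m=\|\theta^{(m)}\|_1$. Summing over $e_j\setminus I_j$ contributes at most $\nu_{m_j}^{m_j-r_j}$.

The sets $I_1,\dots,I_q$ cover no node exactly once. Let $\eta_i$ be i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\eta_i=0$, and $\mathbb E\eta_i^l\ge1$ for all $l\ge2$. With $Y_m=\sum_i\theta_i^{(m)}\eta_i$, expanding the right side below shows that

$$\sum_{I_1,\dots,I_q}\ \prod_j\theta^{(m_j)}_{I_j}\le\mathbb E\prod_jY_{m_j}^{r_j}.\tag{B.10}$$

Here the sum is over all such families with the given sizes. Summing over the $m_j$ and $r_j$ yields

$$\mathbb EX^q\le\mathbb E\Big(c_0^{-1}\sum_{2\le r\le m\le M}\sigma_{m,r}^2\,\nu_m^{m-r}\,Y_m^r\Big)^q.\tag{B.11}$$

**Moments of the scalar sums.** We split $Y=Y_m$ into a head and a tail, as for Rademacher sums [9]. For any $k\ge0$, Hoeffding's inequality gives

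$$\|Y\|_{L^{rq}}\le2\sum_{i\le k}\theta_{(i)}+C\sqrt q\,\Big(\sum_{i>k}\theta_{(i)}^2\Big)^{1/2}.$$

Taking $k=0$ gives $\|Y^r\|_{L^q}\le Cq^{r/2}\|\theta\|^r$, which is $Cqw_2$ when $r=2$. For $r\ge3$, take $k=q$ and use $\theta_{(i)}\le w_r^{1/r}i^{1/r-1}$. Both terms are then at most $C(qw_r)^{1/r}$, so $\|Y^r\|_{L^q}\le Cqw_r$.

By (B.11), Minkowski's inequality and Stirling's bound,

$$\mathbb EX^q/q!\le\big(C\min\{\Lambda,\ q^{M/2-1}\Gamma\}\big)^q .$$

For small $c$, the base is at most $1/2$. This holds for all $q$ in case (a), and for $q\le D$ in case (b). In both cases, (B.9) is at most

$$\sum_{q\ge2}\big(Cq^{M/2-1}\Gamma\big)^2\,2^{2-q}\le C\Gamma^2. \qquad ∎$$

**The claim in Example 2.** Each $I_j$ contains a node other than the hub. So in (B.10) we may replace $Y^{r_j}$ by $Y^{r_j-1}Y'$, where $Y'=Y-\theta_1\eta_1$. We have $|Y|\le2\|\theta\|_1\le Cn^{0.1}$ and $\|Y'\|_{L^q}\le C\sqrt q\,n^{-0.4}$. Hence $\mathbb EX^q\le(C\sqrt q\,n^{-0.2})^q$, and (B.9) tends to zero with $D=\infty$. ∎

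## C Proof of Theorem 3.2

Section C.1 states three lemmas, whose proofs are in Section C.6. We work in one layer at a time and write

$$\nu=\|\theta\|_1,\qquad\varepsilon=\|\theta\|/\nu,\qquad\theta(S)=\sum_{i\in S}\theta_i,\qquad \|\theta\|_S^2=\sum_{i\in S}\theta_i^2,\qquad\bar x_S=\frac{\sum_{i\in S}\theta_ix_i}{\theta(S)}.$$

For a box $B$, $\theta(B)$ is the product of the weights $\theta(S)$ of its factors, and $\bar x_B$ is the list of their averages.

Condition on the groups and on $\Pi$. Then $A(B)$ is a sum of independent Bernoulli variables. Its mean is $\theta(B)$ under $H_0$ and $\theta(B)f(\bar x_B)$ under $H_1$. The boxes in (3.5) satisfy $\theta(B_1)\theta(B_2)=\theta(B_3)\theta(B_4)$, so $Z(S,T)$ has mean zero under $H_0$. Under $H_1$ its mean is $\omega\,\theta(S)\theta(T)\,\Phi(\bar x_S,\bar x_T)$, where $\omega=\theta(R)\theta(G)\theta(W)$ and

$$\Phi(u_1,\dots,u_r)=f(u_1,\dots,u_r,\bar x_W)\,f(\bar x_R,\bar x_G)-f(u_1,\bar x_G)\,f(\bar x_R,u_2,\dots,u_r,\bar x_W).$$

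Products over $V$ run over the cycle groups. Constants implicit in $O$ and $O_P$ may depend on the round, on $\alpha$, on a fixed $L$, and on the constants in (3.8).

### C.1 Preliminary lemmas

**Lemma C.1.** *Let $X$ be a sum of independent Bernoulli variables with mean $\mu$. Then*
$$\mathbb P\big(|\sqrt X-\sqrt\mu|>\tau\big)\le2\exp(-\tau^2),\qquad\mathbb E[X(X-1)]\le\mu^2,\qquad\operatorname{Var}[X(X-1)]\le4\mu^3+2\mu^2.$$

**Lemma C.2.** *Condition on the groups and on $\Pi$. Suppose that $\mathbb EA_e\le\beta\theta_e$ with $\beta\ge1$, that $\theta(B)\le N$ for all boxes with $m$ factors, and that $|\mathbb EZ_{ab}(i,J)|\le s\,\theta_i\theta_J$. Put $v_{ab}=8\beta^3\omega_{ab}(1+N)$ and $v=\max v_{ab}$. Then*
$$\operatorname{Var}Q\le\sum_{l=1}^4\binom4l\,v^l\,s^{8-2l}\,\|\theta\|^{r(8-l)}.$$
*If $s=0$, then $\mathbb EQ^2\le\prod_{a,b}v_{ab}\prod_V\|\theta\|_V^2$.*

**Lemma C.3.** *Assume $H_1$ and $\nu\to\infty$, and fix a round $j$. Then $\varepsilon\to0$, and the following hold.*

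*(i) Each group $V$ satisfies $\theta(V)/\nu\to p_j$ in probability and $\|\bar x_V-h\|_1=O_P(\varepsilon)$.*

*(ii) Under (3.8), each group $V$ satisfies $\|\theta\|/\|\theta\|_V=O_P(1)$.*

*(iii) If $\sigma_s^2\varepsilon^{s-r}=O(\sigma_r^2)$ for all $r<s\le m$, each frame satisfies $\max|\Phi-\Delta_r|=o_P(\sigma_r)$.*

We also need a lower bound on the signal. By Lemma 2.1 and (3.8), for every vector $u$,
$$\mathbb E(u'x_1)^2\ge c\,\mathbb E\big((\zeta\circ u)'\pi_1\big)^2\ge c\|u\|^2.$$
Apply this in each argument of the multilinear function $\Delta_r$. Lemma 2.2 then gives

$$\mathbb E\,\Delta_r(x_1,\dots,x_r)^2\ge c\,\sigma_r^2.\tag{C.12}$$

### C.2 Proof of part (a)

**The scan.** Condition on the groups and the pilot degrees. The boxes (3.5) avoid $G_0$, so their counts are independent of the pilot degrees. For given $m,r,k$, there are at most $(r+1)^k\le\exp(mk)$ choices of $S_1,\dots,S_r$. By Lemma C.1, the numbers $y_l=\sqrt{\theta(B_l)}$ satisfy (3.7) for all choices, except with probability at most
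$$M^2\sum_{k\ge1}8\exp(mk-\tau_k^2)\le8M^2/t_1.$$

**The quadrilateral.** Fix $(j,m,r)$, and write $t=t_j$, $p=p_j$ and $N=\mathbb E\hat N$. In this part, $C$ depends only on $M$. We show that (3.6) has probability at most $C/(pt)$.

If $\nu<t$, then $N\le t^m$, and Markov's inequality suffices. Suppose $\nu\ge t$. The weight of the first group of $G_0$ has mean $p\nu\ge4$ and variance at most $p\nu$. So it is at least $2$, except with probability $4/(pt)$. Condition on such a grouping. We may assume that $G_0$ and the cycle groups have positive weight, since otherwise (3.6) fails.

For a cycle group $V$, put
$$d_i=\theta_i\theta(G_0),\qquad H=\sum_{i\in V}d_i^2,\qquad\kappa(V)=\frac{\|\theta\|_V^2}{\theta(V)^2}=\frac{H}{(\sum_{i\in V}d_i)^2}.$$
Since $\theta_{\max}\le1$ and one factor of $G_0$ has weight at least $2$, we have $\sum_{J\in G_0}\theta_J^2\le\theta(G_0)^2/2$. Hence $\hat H=\sum_{i\in V}\hat d_i(\hat d_i-1)$ has mean at least $H/2$. By Lemma C.1, its variance is at most $4H^{3/2}+2H$.

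If $H>t^2$, Chebyshev's inequality gives $\hat H\ge H/4$, except with probability $C/t$. In either case, $H\le t^2(1+\hat H)$ outside this event. Also $\sum_{i\in V}\hat d_i\le t\sum_{i\in V}d_i$, except with probability $1/t$. Together these give $\kappa(V)\le t^4\hat\kappa(V)$.

Next, Chebyshev's inequality gives $\mathbb P(t\le\hat N<N/2)\le2/t$. Since $9m-8r\ge1$, it follows that outside an event of probability $C/t$, (3.6) implies

$$Q^2>3^{-12}\,t\,(1+N)^{12}\prod_V\kappa(V).\tag{C.13}$$

On the other hand, $\prod_V\theta(V)^2=\prod_{a,b}\theta(U_a)\theta(T_b)$. Each $\omega_{ab}\theta(U_a)\theta(T_b)$ is a product of two box weights, so it is at most $N^2$. Lemma C.2 with $s=0$ and $\beta=1$ gives
$$\mathbb EQ^2\le C(1+N)^{12}\prod_V\kappa(V).$$
So (C.13) has probability at most $C/t$.

The total rejection probability of both tests is therefore at most $\sum_jC/(p_jt_j)$. This is at most $\alpha$ when $C_M$ is large. ∎

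### C.3 Proof of part (b)

It suffices to argue along subsequences on which the pair $(m,r)$ attaining $\Gamma$ is fixed. Write $\sigma=\sigma_r$, so that $\Gamma=\sigma^2\nu^m\varepsilon^r$. Then $\nu\to\infty$. Maximality gives $\sigma_s^2\varepsilon^{s-r}\le\sigma^2$ for $s>r$, so Lemma C.3 applies.

**The mean.** Fix a round $j$. Let $\bar\Delta_j$ be the average of $\prod_{a,b}\Delta_r(x_{i_a},x_{J_b})$, with weights proportional to $\theta_{i_1}^2\theta_{i_2}^2\theta_{J_1}^2\theta_{J_2}^2$. The four matrices $Z_{ab}$ use disjoint sets of hyperedges, so they are conditionally independent. By Lemma C.3(iii),

$$\mathbb E[Q\mid\text{groups},\Pi]=\prod_{a,b}\omega_{ab}\prod_V\|\theta\|_V^2\cdot\big(\bar\Delta_j+o_P(\sigma^4)\big).\tag{C.14}$$

View $\Delta_r$ as the kernel of an operator between the $L^2$ spaces of $x_1$ and $(x_2,\dots,x_r)$. It has rank at most $K$. Given the groups, $\mathbb E\bar\Delta_j$ is the sum of the fourth powers of its singular values. By (C.12),
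$$\mathbb E\bar\Delta_j\ge(\mathbb E\Delta_r^2)^2/K\ge c\sigma^4.$$
Also $|\bar\Delta_j|\le16\sigma^4$. Hence there is $\delta>0$, depending only on $K,M,c_0$, such that $E_j=\{\bar\Delta_j\ge\delta\sigma^4\}$ has conditional probability at least $\delta$. Here the groups are assumed to have positive weight, which holds with probability tending to one.

Put $\mu=\sigma^4\nu^{8m}\varepsilon^{4r}$. By Lemma C.3(i) and (ii), on $E_j$ the ratio of $\mu$ to (C.14) is $O_P(1)$.

**The variance.** With probability tending to one, Lemma C.2 applies with $\beta=C$, $N=\nu^m$, $s=3\sigma\nu^{2m-r}$ and $v\le C\nu^{3m-r}$. Then $s^8\|\theta\|^{8r}=3^8\mu^2$ and $v/(s^2\|\theta\|^r)\le C/\Gamma$. So the conditional variance of $Q$ is $O_P(\mu^2/\Gamma)$.

**The threshold.** We have $\hat N=O_P(\nu^m)$. For a cycle group $V$, Lemma C.3(i) and Chebyshev's inequality give
$$\sum_{i\in V}\hat d_i=(p_j^m+o_P(1))\,\nu^m.$$
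In particular, $\hat N\to\infty$ in probability. By Lemma C.1, the numerator of $\hat\kappa(V)$ is $O_P(1+\nu^{2m}\varepsilon^2)$. Since $\nu^m\varepsilon\ge c\Gamma\to\infty$, we get $\hat\kappa(V)=O_P(\varepsilon^2)$. The threshold for $Q^2$ in (3.6) is therefore
$$O_P(\nu^{12m}\varepsilon^{4r})=O_P(\mu^2/\Gamma^4).$$

Thus the probability that $E_j$ occurs and round $j$ does not reject tends to zero. Different rounds use disjoint nodes, so the $E_j$ are independent given the groups. For every fixed $j_0$, the Type II error is at most $(1-\delta)^{j_0}+o(1)$. Let $j_0\to\infty$. ∎

### C.4 Proof of part (c)

We again pass to subsequences as needed. If $\Lambda$ is attained at $r=2$, then $\Gamma\ge\Lambda$ and part (b) applies. Otherwise, fix a layer $m$ in which it is attained at some $r\ge3$. Then $\nu\to\infty$. For the analysis, order the nodes so that $\theta_1\ge\theta_2\ge\cdots$. Fix $L\ge2M$.

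**Step 1: the scale.** For $r\ge3$, let $w_r'=\max_{k\ge L}k^{r-1}\theta_k^r$. Then $\sum_{i>L}\theta_i^2\le C(w'_r)^{2/r}$. By (3.8), $\|\theta\|^r=O(w_r')$, and so
$$w_r\le\max\{L^{r-1}\|\theta\|^r,\ w_r'\}=O(w_r').$$
Choose $3\le r\le m$ and $k\ge L$ to maximize
$$\Lambda'=\sigma_r^2\,\nu^{m-r}k^{r-1}\theta_k^r.$$
Then $\Lambda'\to\infty$. We may take $r$ fixed, and we write $\sigma=\sigma_r$.

Maximality in $k$ gives $\theta_i\le\theta_k(k/i)^{2/3}$ for $i>k$. Together with $\|\theta\|^r=O(w'_r)$, this yields

$$\sum_{i>k}\theta_i^2\le3k\theta_k^2,\qquad\|\theta\|=O(k\theta_k).\tag{C.15}$$

Maximality in $r$ gives $\sigma_s^2(k\theta_k/\nu)^{s-r}\le\sigma^2$ for $s>r$. By (C.15), Lemma C.3(iii) applies.

**Step 2: the ranking.** Let $d=\theta_k\theta(G_0)$ and $V^+=\{i\in V:\hat d_i\ge d/2\}$. Since $\theta_k\nu^{m-1}\ge\Lambda'/\sigma^2$, we have $d\to\infty$ in probability.

By Lemma C.3(i) and $g_1=1$, the conditional mean of $\hat d_i$ is $(1+o_P(1))\,d\,\theta_i/\theta_k$, uniformly in $i\in V$. With probability tending to one, the following conditional bounds therefore hold for all $i\in V$:

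- if $i\le k$, then $\mathbb P(i\notin V^+)\le C/d$, by Chebyshev's inequality;
- if $i>k$, then $\mathbb P(i\in V^+)\le C\theta_i^2/\theta_k^2$, by Markov's inequality for $\hat d_i(\hat d_i-1)$.

So $V^+$ misses only $o_P(k)$ nodes of $V\cap\{1,\dots,k\}$. By (C.15), its size $k^+$ is $O_P(k)$. Note that $V^+=V(k^+)$.

**Step 3: the sets.** By (C.12) and $|\Delta_r|\le2\sigma$, there is $c_1>0$ with
$$\mathbb P\big(|\Delta_r(x_1,\dots,x_r)|\ge c_1\sigma\big)\ge c_1.$$
The function $\Delta_r$ is $C\sigma$-Lipschitz. Partition the simplex into a bounded number of cells, so small that $\Delta_r$ varies by at most $c_1\sigma/2$ on each product of cells. Some product $O_1\times\dots\times O_r$ carries probability at least $c$ of the event above. On it, $\Delta_r$ has constant sign and $|\Delta_r|\ge c_1\sigma/2$. Moreover, $\mathbb P(x_1\in O_a)\ge c$ for each $a$.

Split $\{1,\dots,k\}$ into $r$ blocks of size at least $k/(2M)$. Let $S_a$ consist of the nodes $i$ in block $a$ with $i\in V^+$ and $x_i\in O_a$. The number of nodes in block $a$ with $i\in V$ and $x_i\in O_a$ is binomial, with mean at least $ck$. By Chebyshev's inequality and Step 2, with probability at least $1-C/L-o(1)$,
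$$|S_a|\ge ck\quad\text{for all }a.$$
Here $c$ and $C$ do not depend on $L$. We work on this event.

Form the boxes (3.5), and put $q_l=f(\bar x_{B_l})\in[0,C]$. By multilinearity, $\Delta_r(\bar x_{S_1},\dots,\bar x_{S_r})$ is an average of values of $\Delta_r$ on $O_1\times\dots\times O_r$. Hence

$$|q_1q_2-q_3q_4|=|\Phi(\bar x_{S_1},\dots,\bar x_{S_r})|\ge c_1\sigma/2-o_P(\sigma).\tag{C.16}$$

Since $\theta(S_a)\ge ck\theta_k$ and $k\theta_k\le\nu$, with probability tending to one all four boxes satisfy
$$\theta(B_l)\ge c\,(k\theta_k)^r\nu^{m-r}=c\,k\Lambda'/\sigma^2.$$

**Step 4: rejection.** The sets $S_a$ depend only on the groups, on $\Pi$ and on the pilot degrees. Conditioning on these, Lemma C.1 gives
$$\sqrt{A(B_l)}=\sqrt{\theta(B_l)q_l}+O_P(1).$$

Suppose the scan does not reject. Then (3.7) has a solution with $\tau_{k^+}=O_P(\sqrt k)$. The numbers $\tilde y_l=y_l/\sqrt{\theta(B_l)}$ satisfy $\tilde y_1\tilde y_2=\tilde y_3\tilde y_4$ and
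$$|\tilde y_l-\sqrt{q_l}|=O_P\big(\sqrt{k/\theta(B_l)}\big)=o_P(\sigma).$$
This forces $q_1q_2-q_3q_4=o_P(\sigma)$, contrary to (C.16). So the Type II error is at most $C/L+o(1)$. Let $L\to\infty$. ∎

### C.5 Proof of part (d)

Take the layer attaining $\ell$, so that $\ell\asymp\mu_2^2\nu^m/n$. Use the notation above with $f=[\mathcal P;\cdot\,]$, $x_i=\pi_i$, $r=m$ and $k=|V|$.

With probability tending to one, each group of round 1 has at least $cn$ nodes from every community. The unit diagonal then gives $f(\bar x_R,\bar x_G)\ge c$. The matricization of $\Phi$ is $f(\bar x_R,\bar x_G)$ times that of $\mathcal P$, minus a matrix of rank at most one. So some entry satisfies $|\Phi(\mathbf e_{k_1},\dots,\mathbf e_{k_m})|\ge c\mu_2$.

Choose disjoint sets $S_a\subset V$ of size at least $cn$, with $S_a$ inside community $k_a$. Then $\theta(B_l)\ge c\nu^m$ for all $l$. For $\alpha=1/n$ we still have $\tau_k=O(\sqrt n)$. Since $\sqrt{n/\nu^m}=o(\mu_2)$, Step 4 of Section C.4 applies with $\mu_2$ in place of $\sigma$. ∎

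### C.6 Proof of the preliminary lemmas

**Lemma C.1.** Chernoff's bound for either tail at $x$ has exponent $x\log(x/\mu)-x+\mu$. This is at least $(\sqrt x-\sqrt\mu)^2$, which gives the first claim.

For falling factorials, expanding over distinct summands gives $\mathbb E(X)_l\le\mu^l$ and $\mathbb E(X)_4\le(\mathbb E(X)_2)^2$. The remaining claims follow from $(X)_2^2=(X)_4+4(X)_3+2(X)_2$. ∎

**Lemma C.2.** Fix $(a,b)$ and real coefficients $c_{iJ}$. The sum $\sum c_{iJ}Z_{ab}(i,J)$ is a difference of two forms of the type
$$\sum_{e\in B,\ e'\in B'}\gamma_{ee'}A_eA_{e'}.$$
In each form, the boxes $B,B'$ share no hyperedge, and $\sum\gamma_{ee'}^2\theta_e\theta_{e'}=\omega_{ab}\sum c_{iJ}^2\theta_i\theta_J$.

Write each indicator as its mean plus a centered part. The three random terms that result are uncorrelated. By the Cauchy–Schwarz inequality, their variances sum to at most
$$\beta^3\big(1+\theta(B)+\theta(B')\big)\sum\gamma_{ee'}^2\theta_e\theta_{e'}.$$
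Consequently, in the positive semidefinite order,

$$\operatorname{Cov}(Z_{ab})\preceq v_{ab}\operatorname{diag}(\theta_i\theta_J).\tag{C.17}$$

The four matrices $Z_{ab}$ are independent. Expand $Q=\sum_{E\subset\{1,2\}^2}Q_E$, where $Q_E$ uses the centered matrix for $(a,b)\in E$ and the mean otherwise. These terms are orthogonal, and $Q_\emptyset=\mathbb EQ$.

Tensor products preserve (C.17). So we may bound $\mathbb EQ_E^2$ as if the centered entries were uncorrelated, with variances $v_{ab}\theta_i\theta_J$. This gives

$$\mathbb EQ_E^2\le\sum_{\text{indices met by }E}\ \prod_{(a,b)\in E}v_{ab}\,\theta_{i_a}\theta_{J_b}\ \Big(\sum_{\text{other indices}}\ \prod_{(a,b)\notin E}s\,\theta_{i_a}\theta_{J_b}\Big)^2.$$

A row index met by $d\in\{1,2\}$ elements of $E$ contributes $\sum_i\theta_i^{4-d}\le\|\theta\|^{4-d}$. A row index met by none contributes $(\sum_i\theta_i^2)^2\le\|\theta\|^4$. The same holds for column indices, with $\|\theta\|^{r-1}$ in place of $\|\theta\|$. With $l=|E|$, we obtain
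$$\mathbb EQ_E^2\le v^ls^{8-2l}\|\theta\|^{r(8-l)}.$$
If $s=0$, only the term with $l=4$ remains, and the sum over its indices equals $\prod v_{ab}\prod_V\|\theta\|_V^2$. ∎

**Lemma C.3.** Since $\theta_{\max}\le1$, we have $\varepsilon^2\le1/\nu\to0$.

(i) The weight $\theta(V)$ has mean $p_j\nu$ and variance at most $p_j\nu$. Given the groups, $\mathbb E\|\bar x_V-h\|^2\le\|\theta\|^2/\theta(V)^2$. Both claims follow from Chebyshev's inequality.

(ii) Fix $L$, and let $\tilde\theta_i=\min\{\theta_i,\theta_{(L)}\}$. Then $\|\tilde\theta\|^2\ge L\theta_{(L)}^2$, and $\|\tilde\theta\|^2\ge c_L\|\theta\|^2$ by (3.8). The variable $\|\tilde\theta\|_V^2$ has mean $p_j\|\tilde\theta\|^2$ and variance at most $p_j\|\tilde\theta\|^4/L$. So $\|\theta\|_V^2\ge p_jc_L\|\theta\|^2/2$ with probability at least $1-4/(p_jL)$. As $L$ is arbitrary, the claim follows.

(iii) In each of the four factors of $\Phi$, write every group average as $h+(\bar x-h)$, and expand by multilinearity. Consider a term with $l\ge1$ deviations. It has at most $s=\min\{r+l,m\}$ arguments other than $h$. The coordinates of a deviation sum to zero, so we may subtract $1$ from every entry of the tensor. By (i), uniformly in $u$, the term is
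$$O_P(\sigma_s\varepsilon^l)=O_P\big(\sigma_r\,\varepsilon^{\,l-(s-r)/2}\big)=o_P(\sigma_r).$$
The terms without deviations in the four factors are $g_r(u_1,\dots,u_r)$, $1$, $1$ and $g_{r-1}(u_2,\dots,u_r)$. They are bounded and combine to give $\Delta_r$. ∎
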